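# A Short Proof of the Nonsingularity of the Clarke Generalized Jacobian of Projection Norm Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Ma, Ma and Sun: for a closed convex set $C$, every element of the Clarke generalized Jacobian of $\lambda\mapsto\|\Pi_{\lambda C}(b)\|$ is positive when $\lambda$ lies strictly between zero and the gauge of $C$ at $b$, assumed finite. We write the line through two points of the projection path as $u+th$ and observe that $\langle u,h\rangle\geqslant0$. Expanding a square and applying the Cauchy–Schwarz inequality then gives the theorem with its original constants. No auxiliary optimization problem has to be solved.

**Keywords.** Clarke generalized Jacobian · Metric projection · Level set method · Nuclear norm

## 1 Introduction

This paper concerns the projection norm function

$$\psi(\lambda):=\|\Pi_{\lambda C}(b)\|,\qquad \lambda>0, \tag{1}$$

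where $b\in\mathbb R^p$ and $C\subset\mathbb R^p$ is a closed convex set containing the origin. Throughout, the gauge of $C$ at $b$ is assumed to satisfy

$$0<\Upsilon(b\mid C):=\inf\{\lambda\geqslant0\mid b\in\lambda C\}<+\infty .$$

Such functions arise when a norm is minimized under a least-squares constraint, as in

$$\min_{X\in\mathbb R^{m\times n}}\|X\|_*\quad\text{s.t.}\quad\|\mathcal AX-b\|\leqslant\varrho,$$

where $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^p$ is linear and $\mathcal A^*b\neq0$. The level set method of Li, Sun and Toh [5] treats this problem through the scalar equation $\varphi(\lambda)=\varrho$, with value function

$$\varphi(\lambda):=\|\mathcal AX(\lambda)-b\|,\qquad X(\lambda)\in\operatorname*{argmin}_X\Big\{\lambda\|X\|_*+\tfrac12\|\mathcal AX-b\|^2\Big\}. \tag{2}$$

This function has the form (1). The local analysis of secant iterations for the equation [4, 7, 8] rests on semismoothness and on the nonsingularity of the generalized Jacobian at the root.

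Li, Sun and Yuan [4, Theorem 4.2] proved nonsingularity for polyhedral gauge regularizers by an active set analysis. Ma, Ma and Sun [7, Theorems 1 and 2] proved it for all functions (1). Their main theoretical result states that $\partial\psi(\lambda)\subset\mathbb R_{++}$ for $0<\lambda<\Upsilon(b\mid C)$, and that at the points of differentiability in this range

$$\frac{\langle \Pi_{\lambda C}(b),\,b-\Pi_{\lambda C}(b)\rangle^2}{\lambda\,\|\Pi_{\lambda C}(b)\|\,\|b-\Pi_{\lambda C}(b)\|^2}\;\leqslant\;\psi'(\lambda)\;\leqslant\;\frac{\|\Pi_{\lambda C}(b)\|}{\lambda}. \tag{3}$$

Their proof minimizes and maximizes the norm of one projection over all convex sets compatible with another. Both programs are reformulated and relaxed. The maximization is then split into a one-parameter family of nonconvex programs, for each of which a maximizer is exhibited and verified. We know of no other proof for general $C$.

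Our starting point is a feature of the polyhedral case. There the projection path consists of pieces $u+\lambda h$ with $\langle u,h\rangle=0$; see [4, Lemma 4.1 and the proof of Theorem 4.2]. For a general set the path may be curved, but each of its *chords* satisfies $\langle u,h\rangle\geqslant0$, and this is enough.

The ingredients are known. Testing the variational inequalities at two parameters against each other is done in [7], and earlier in safe screening [6]. The resulting monotonicity inequality, and its use to compare norms, are classical for Yosida approximations; see Crandall and Pazy [3]. The test point in Lemma 1 below comes from [4, Proposition 3.3] and [7, Lemma 1], and the final passage from derivatives to $\partial\psi$ is the continuity argument of [7]. None of these results is invoked in our proofs.

The paper makes two contributions.

1. We prove the theorem of [7], including both bounds in (3), by one direct computation on a chord. This computation replaces all the extremal problems described above.
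2. For the value function (2), we obtain the explicit lower bound $\lambda/(\|\mathcal A\|^2\varphi(\lambda))$ on the elements of $\partial\varphi(\lambda)$.

Section 2 recalls the standard facts that we use. Section 3 contains the proof and its application to $\varphi$, and Section 4 closes with a brief summary.

**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_*$ for the nuclear norm and $\|\cdot\|_2$ for the spectral norm. The adjoint of $\mathcal A$ is $\mathcal A^*$, and $\|\mathcal A\|:=\max_{\|X\|\leqslant1}\|\mathcal AX\|$. The metric projection onto a nonempty closed convex set $K$ is $\Pi_K$, and $\mathbb R_{++}:=(0,+\infty)$.

## 2 Preliminaries

Let $F$ be a locally Lipschitz real function on an open interval. Its Clarke generalized Jacobian $\partial F(\lambda)$ is the convex hull of all limits of sequences $F'(\lambda_k)$, where $\lambda_k\to\lambda$ and $F$ is differentiable at each $\lambda_k$ [2].

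For a nonempty closed convex set $K\subset\mathbb R^p$, the mapping $\Pi_K$ is $1$-Lipschitz, and

$$y=\Pi_K(b)\iff y\in K\ \text{ and }\ \langle b-y,z-y\rangle\leqslant0\ \text{ for all }z\in K; \tag{4}$$

see [1, Chapters 3 and 4]. For $t>0$, put

$$y(t):=\Pi_{tC}(b)=t\,\Pi_C(b/t),\qquad r(t):=b-y(t).$$

The second expression for $y$ shows that $y$, $r$ and $\psi=\|y\|$ are locally Lipschitz on $\mathbb R_{++}$. Applying (4) to $K=tC$ and dividing by $t$ gives

$$\frac{y(t)}{t}\in C\qquad\text{and}\qquad\Big\langle r(t),\,c-\frac{y(t)}{t}\Big\rangle\leqslant0\quad\text{for all }c\in C. \tag{5}$$

## 3 Nonsingularity of the Clarke generalized Jacobian

We treat the general function $\psi$ first and then specialize to $\varphi$.

### 3.1 The projection norm function $\psi(\lambda)$

Write $\Upsilon:=\Upsilon(b\mid C)$. For $0<\lambda<\Upsilon$ we have $b\notin\lambda C$, so $r(\lambda)\neq0$ and we may define

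$$a(\lambda):=\frac{\langle r(\lambda),y(\lambda)\rangle}{\lambda\|r(\lambda)\|}.$$

**Lemma 1.** *If $0<\lambda<\Upsilon$, then $a(\lambda)>0$. In particular, $\psi(\lambda)>0$.*

*Proof.* Since $C$ is closed, $b/\Upsilon\in C$. Taking $c=b/\Upsilon=(y(\lambda)+r(\lambda))/\Upsilon$ in (5) yields

$$(\Upsilon-\lambda)\langle r(\lambda),y(\lambda)\rangle\geqslant\lambda\|r(\lambda)\|^2>0.\qquad\square$$

The central step is an estimate for the divided differences of $\psi$.

**Theorem 1.** *If $0<\mu<\lambda<\Upsilon$, then*

$$\frac{\lambda+\mu}{\psi(\lambda)+\psi(\mu)}\,a(\lambda)^2\;\leqslant\;\frac{\psi(\lambda)-\psi(\mu)}{\lambda-\mu}\;\leqslant\;\frac{\psi(\lambda)}{\lambda}. \tag{6}$$

*Proof.* Let $u,h\in\mathbb R^p$ be the vectors determined by

$$y(\mu)=u+\mu h,\qquad y(\lambda)=u+\lambda h .$$

Then $y(\mu)/\mu-y(\lambda)/\lambda=(1/\mu-1/\lambda)u$ is a positive multiple of $u$. Hence (5), used at $t=\lambda$ with $c=y(\mu)/\mu$ and at $t=\mu$ with $c=y(\lambda)/\lambda$, gives

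$$\langle r(\lambda),u\rangle\leqslant0\leqslant\langle r(\mu),u\rangle. \tag{7}$$

Since $r(\mu)-r(\lambda)=(\lambda-\mu)h$, it follows that $\langle u,h\rangle\geqslant0$. The expansion $\psi(t)^2=\|u\|^2+2t\langle u,h\rangle+t^2\|h\|^2$, valid for $t\in\{\mu,\lambda\}$, therefore shows that

$$\psi(\lambda)\geqslant\lambda\|h\|\qquad\text{and}\qquad\psi(\lambda)^2-\psi(\mu)^2\geqslant(\lambda^2-\mu^2)\|h\|^2. \tag{8}$$

By the triangle inequality, $\psi(\lambda)-\psi(\mu)\leqslant(\lambda-\mu)\|h\|$. With the first part of (8), this proves the upper bound in (6).

By (7) and the Cauchy–Schwarz inequality,

$$\langle r(\lambda),y(\lambda)\rangle\leqslant\lambda\langle r(\lambda),h\rangle\leqslant\lambda\|r(\lambda)\|\,\|h\|,$$

so $\|h\|\geqslant a(\lambda)>0$. Inserting this in the second part of (8) and dividing by $(\lambda-\mu)(\psi(\lambda)+\psi(\mu))>0$ proves the lower bound. $\square$

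The result of Ma, Ma and Sun follows by taking limits.

**Theorem 2.** *Let $0<\lambda<\Upsilon$. If $\psi'(\lambda)$ exists, it satisfies (3). Whether or not it exists,*

$$\partial\psi(\lambda)\subset I(\lambda):=\left[\frac{\lambda\,a(\lambda)^2}{\psi(\lambda)},\ \frac{\psi(\lambda)}{\lambda}\right]\subset\mathbb R_{++}.$$

*Proof.* At a point of differentiability, letting $\mu\uparrow\lambda$ in (6) gives $\psi'(\lambda)\in I(\lambda)$. By the definition of $a(\lambda)$, this is exactly (3).

The endpoints of $I(\cdot)$ are continuous on $(0,\Upsilon)$, because $y$ and $r$ are continuous and nonzero there. So for any $\lambda\in(0,\Upsilon)$, every limit of derivatives $\psi'(\lambda_k)$ with $\lambda_k\to\lambda$ lies in $I(\lambda)$, and so does the convex hull of these limits. The left endpoint is positive by Lemma 1. $\square$

*Remark 1.* After rearrangement, the two inequalities in (6) are the comparison bounds (19) and (23) of [7], which are obtained there from the extremal problems. Thus the chord argument also recovers the nonlocal estimates of the original proof.

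*Remark 2.* Both endpoints of $I(\lambda)$ can be attained. For the half-space $C=\{z\mid\langle w,z\rangle\leqslant1\}$ with $\|w\|=1$ and $\langle w,b\rangle>0$, we have $a(\lambda)=1$ and $\psi(\lambda)^2=\|b\|^2-\langle w,b\rangle^2+\lambda^2$ on $(0,\Upsilon)$. Hence $\psi'(\lambda)$ is the left endpoint. For the Euclidean unit ball, $\psi(\lambda)=\lambda$ on $(0,\Upsilon)$, and $\psi'(\lambda)$ equals the right endpoint.

### 3.2 The value function $\varphi(\lambda)$

Theorem 2 yields [7, Corollary 1] in the following quantitative form.

**Corollary 1.** *If $0<\lambda<\|\mathcal A^*b\|_2$, then the value function (2) satisfies*

$$\partial\varphi(\lambda)\subset\left[\frac{\lambda}{\|\mathcal A\|^2\varphi(\lambda)},\ \frac{\varphi(\lambda)}{\lambda}\right]\subset\mathbb R_{++}.$$

*Proof.* The set $Q:=\{z\in\mathbb R^p\mid\|\mathcal A^*z\|_2\leqslant1\}$ is closed and convex, contains $0$, and has $\Upsilon(b\mid Q)=\|\mathcal A^*b\|_2$.

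For any $\lambda>0$, a minimizer $X$ in (2) exists by coercivity. Put $y:=b-\mathcal AX$. Optimality means that $\mathcal A^*y/\lambda$ is a subgradient of the nuclear norm at $X$. Since the spectral norm is dual to the nuclear norm, this says that $y\in\lambda Q$ and $\langle X,\mathcal A^*y\rangle=\lambda\|X\|_*$. Consequently,

$$\langle b-y,z-y\rangle=\langle X,\mathcal A^*z\rangle-\lambda\|X\|_*\leqslant0\qquad\text{for all }z\in\lambda Q.$$

By (4), $y=\Pi_{\lambda Q}(b)$. So $\varphi$ is the function (1) with $C=Q$, as observed in [4, 7].

Now let $0<\lambda<\|\mathcal A^*b\|_2$. Because $\|\mathcal A^*z\|_2\leqslant\|\mathcal A\|\,\|z\|$ for all $z$, the point $c=r(\lambda)/(\|\mathcal A\|\,\|r(\lambda)\|)$ belongs to $Q$. With this $c$, (5) reads $a(\lambda)\geqslant1/\|\mathcal A\|$, and Theorem 2 gives the claim. $\square$

## 4 Conclusion

We have derived the nonsingularity theorem of [7], with the same hypotheses and constants, from three uses of the projection inequality (5). One shows that $a(\lambda)>0$, and the other two control the chord joining two projections. The argument never differentiates the projection, and it bounds directly the divided differences by which a secant step divides. Semismoothness of $\varphi$, the other ingredient in the convergence analysis of [7], is a separate property that we have neither used nor reproved.

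## References

1. Bauschke, H.H., Combettes, P.L.: *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edn. Springer (2017)
2. Clarke, F.H.: *Optimization and Nonsmooth Analysis*. SIAM (1990)
3. Crandall, M.G., Pazy, A.: Semi-groups of nonlinear contractions and dissipative sets. J. Funct. Anal. **3**, 376–418 (1969)
4. Li, Q., Sun, D., Yuan, Y.: An efficient sieving based secant method for sparse optimization problems with least-squares constraints. SIAM J. Optim. **34** (2024). Numbering follows arXiv:2308.07812
5. Li, X., Sun, D., Toh, K.-C.: On efficiently solving the subproblems of a level-set method for fused lasso problems. SIAM J. Optim. **28**, 1842–1866 (2018)
6. Liu, J., Zhao, Z., Wang, J., Ye, J.: Safe screening with variational inequalities and its application to Lasso. arXiv:1307.7577 (2013)
7. Ma, C., Ma, J., Sun, D.: A level set method with secant iterations for the least-squares constrained nuclear norm minimization. arXiv:2603.12812 (2026)
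8. Potra, F.A., Qi, L., Sun, D.: Secant methods for semismooth equations. Numer. Math. **80**, 305–324 (1998)
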